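# Complexity of Sampling Dirichlet Process Mixtures in Fixed Dimension: A Sparse Moment Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet process mixtures of Gaussians are a standard tool for Bayesian clustering, and many algorithms have been designed to sample their posterior. We ask whether any algorithm can do so in time polynomial in the number $n$ of observations, when the dimension $d$ is fixed and the data have light tails. Under the randomized Exponential Time Hypothesis, the answer is negative for every $d\ge3$: no sampler runs in time $\exp((\log n)^{d-1-\eta})$ with $\eta>0$. Without any hypothesis, and in every dimension including $d=1$, we show that Markov chains that change few clusters per step need $\exp(c(\log n)^{d+1})$ steps in the worst case. This class includes split–merge samplers, and the plain Gibbs sampler attains the bound up to the constant $c$. The hard inputs are independent samples from a density within $n^{-1/3}$ of the standard Gaussian. The proofs show that, on such data, the posterior selects the sparsest solutions of a prescribed system of moment equations.

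## 1. Introduction

Dirichlet process mixtures cluster data without fixing the number of clusters in advance [Fer73, Lo84]. Their use rests on Gibbs samplers that reassign one observation at a time [Mac94, EW95, Nea00]. These samplers can stall, which has prompted the design of moves that split or merge whole clusters [JN04] and of non-reversible variants [AMZ25].

Much less is known about how the cost of these methods grows with the sample size. Petrone, Roberts and Rosenthal [PRR99] proved that Gibbs sampling is uniformly ergodic and left the problem of sharper bounds open. When the number of components is fixed, there are lower bounds for the Gibbs sampler [TD14], and there is a polynomial algorithm for a tempered posterior with two symmetric components [MHW+19]. Hardness of posterior sampling is known for topic models and for finite Gaussian mixtures when the dimension is part of the input [SR11, TD19]. In the plane, $k$-means is NP-hard [MNV12], but that problem has no noise level and hence no limit on resolution. To our knowledge, no earlier result excludes a polynomial sampler for overlapping Gaussian components in a bounded number of dimensions.

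We approach the question through the mixing measure. The log-likelihood is a concave function of this measure [Lin83], so the measures that fit the data form a convex set. The prior, in turn, charges a multiple of $\log n$ for each atom whose position the data determine. We show that the convex set can be prescribed through the data, so that sampling the posterior amounts to finding its sparse points. This has two consequences:

1. In dimension $d\ge3$, satisfiability reduces to posterior sampling. This gives a superpolynomial lower bound for **all** algorithms, conditional on the Exponential Time Hypothesis. It also determines how well the marginal likelihood can be approximated in polynomial time.
2. In every dimension, two sparse points can be separated by a region in which many more atoms are needed. This gives a sharp and unconditional lower bound for all samplers that use local moves.

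### 1.1. Problem set-up

Fix $d\ge1$ and $\alpha,\tau>0$. Let $\phi$ be the standard Gaussian density on $\mathbb R^d$ and $G_0=N(0,\tau^2I)$. The model is

$$P\sim \mathrm{DP}(\alpha G_0),\qquad \theta_i\mid P\overset{\text{iid}}{\sim}P,\qquad x_i\mid\theta_i\sim N(\theta_i,I),\qquad i=1,\dots,n .$$

Ties among the $\theta_i$ define a partition $z$ of $\{1,\dots,n\}$ into clusters, with posterior

$$\pi(z)\propto \prod_{C\in z}\alpha\,(|C|-1)!\int\prod_{i\in C}\phi(x_i-\theta)\,G_0(d\theta). \tag{1.1}$$

We also write $\pi$ for the joint posterior of $(P,\theta_1,\dots,\theta_n)$, and $\mathbb P_0,\mathbb E_0$ for the prior. The mixture density, the likelihood and the marginal likelihood are

$$f_P=\int\phi(\cdot-\theta)P(d\theta),\qquad L(P)=\prod_i f_P(x_i),\qquad \mathcal Z(x)=\mathbb E_0L(P).$$

We consider data in $\mathcal D_n=\{x:\max_i|x_i|\le3\sqrt{\log n}\}$, a set that contains typical Gaussian samples. The samplers of interest are the following.

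- **The collapsed Gibbs sampler.** It picks $i$ uniformly and redraws $z$ from $\pi$, conditionally on the partition $z_{-i}$ of the other indices.
- **Local chains.** A Markov chain with invariant law $\pi$ is *$J$-local* if, in each transition $z\to z'$, at most $J$ clusters of $z'$ are not clusters of $z$. Gibbs moves and split–merge moves are $2$-local, however the splits are proposed.
- **Arbitrary randomized algorithms.** They receive the data with $O(\log n)$ bits per coordinate and return a partition.

The mixing time $t_{\rm mix}$ of a chain is the first time at which its law is within $1/4$ of $\pi$ in total variation, from every initial state. Our question is:

> *For fixed $d$, $\alpha$ and $\tau$, can any of these methods sample $\pi$ on all of $\mathcal D_n$ in time polynomial in $n$?*

### 1.2. Main results and organization

In Sec. 2 we introduce moment systems. In Sec. 3 we associate a data distribution with each such system, and prove that the posterior selects its sparsest solutions (Proposition 3.1).

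In Sec. 4 we deduce that, for every $d\ge1$, there are data in $\mathcal D_n$ on which all $c(\log n)^d$-local chains satisfy

$$t_{\rm mix}\ge\exp\big(c(\log n)^{d+1}\big). \tag{1.2}$$

This is Proposition 4.1.

Sec. 5 contains our main result, Proposition 5.2. For $d\ge3$ and $\eta>0$, the randomized Exponential Time Hypothesis excludes every sampler with running time

$$\exp\big((\log n)^{d-1-\eta}\big). \tag{1.3}$$

It also excludes approximating $\mathcal Z(x)$ within a factor $\exp(c(\log n)^{d+1})$ in this time.

Sec. 6 lists what remains open. In the Appendix we prove that the Gibbs sampler mixes in $\exp(C(\log n)^{d+1})$ steps on all of $\mathcal D_n$. Thus (1.2) is sharp, and the exponent $d-1$ in (1.3) cannot be raised beyond $d+1$.

## 2. Moment systems and their sparse solutions

### 2.1. Interpolation on a grid

Let $H\ge60d$ be an even constant and $r$ a large integer. Set

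$$s=Hr+1,\qquad Y=\Big\{\frac{j}{4s}:1\le j\le4s\Big\},\qquad Y_0=Y\cup\{0\},\qquad \Lambda=2^{16s},\qquad \beta=\Lambda^{-10d}.$$

For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and bounds $|p|$ on $[-1,1]^d$.

If $y=j/(4s)\in Y_0$ and $S\subset Y_0\setminus\{y\}$, then

$$1\ge\prod_{y'\in S}|y-y'|\ge\frac{j!\,(4s-j)!}{(4s)^{4s}}\ge(2e)^{-4s}. \tag{2.1}$$

Hence every Lagrange basis polynomial on a subset of $Y_0$ has norm at most $(4e)^{4s}\le\Lambda$.

Given $S\subset Y$ with $|S|=s+1$, let $\nu(y)\propto\prod_{y'\in S\setminus\{y\}}(y-y')^{-1}$ be the divided-difference weights. We normalize them so that $\max|\nu|=1$ and the first weight is positive, and call $\nu$ the *null vector* of $S$. It annihilates polynomials of degree less than $s$. It alternates in sign, so it has $(s+1)/2$ entries of each sign, and $|\nu|\ge\Lambda^{-1}$ by (2.1). Its positive and negative parts form a moment-matching pair of the kind used for statistical lower bounds in [WY20].

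**Lemma 2.1.** *Let $S\subset Y$ with $|S|\le s+1$, let $1\le b\le s$, and let $V:S\to\mathbb R$. Suppose that $|\sum_SVp|\le\delta\|p\|$ whenever $\deg p\le s-b$, and that $|V|\le\delta$ at $b$ points of $S$. Then $|V|\le\Lambda^2\delta$ on $S$.*

*Proof.* Let $E$ be the set of these $b$ points and let $y\in S\setminus E$. The Lagrange polynomial of $y$ on $S\setminus E$ has degree at most $s-b$. Testing against it gives $|V(y)|\le(1+b)\Lambda\delta$. ∎

### 2.2. Exact and approximate solutions

A *moment system* consists of a set $X\subset Y^d$ with $|X|\ge s$, weights $w^0:X\to[0,d]$, and a degree $m\in\{s,ds\}$.

An *exact solution* is a function $w:X\to[0,2d]$ such that $w-w^0$ annihilates all polynomials of total degree less than $m$.

An *approximate solution* is a function $W:X\to[0,\infty)$ such that

$$\Big|\sum_{y\in X}y_1^2\,(W-w^0)(y)\,p(y)\Big|\le\beta\|p\|\qquad\text{whenever }\deg p\le m-3r. \tag{2.2}$$

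The factor $y_1^2$ lies in $[\Lambda^{-1},1]$ on $X$. Its role is to hide a large atom that we will place at the origin. We call a point $y$ *heavy* if $W(y)\ge\beta$ and *light* otherwise.

## 3. Selection of sparse solutions by the posterior

That a posterior penalizes superfluous components is familiar from [RM11], and sparsity under a Dirichlet prior also drives the reductions in [SR11]. Here we need the penalty per atom to leading order, uniformly over a growing number of atoms.

Fix a moment system and $\gamma\in(0,1)$. Since $r\ge s/(2H)$, we can choose $\varepsilon\in(0,1/4]$, depending only on $d$ and $H$, such that for all large $r$

$$\beta\varepsilon^{-r}\ge8e^{s+d^2s/2},\qquad 4d(4s)^d\,2^{ds}e^{ds/2}\varepsilon^r\le e^{-s}. \tag{3.1}$$

We take any $n$ with $\Gamma s\le\log n\le2\Gamma s$. The constants in $O(s)$ may depend on $d,\alpha,\tau,H,\varepsilon$, but not on $\Gamma$ or on the system. The constant $\Gamma$ is chosen last, so large that each factor $e^{O(s)}$ below is dominated by the power of $n$ with which it is compared. Limits are taken as $r\to\infty$ and are uniform over systems.

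### 3.1. Construction of the data

Define, coordinate by coordinate,

$$\vartheta(y)=\sqrt s\,\arcsin(\varepsilon y),\qquad u(\theta)=\varepsilon^{-1}\sin(\theta/\sqrt s),$$

so that $u(\vartheta(y))=y$. We record two properties of these coordinates.

First, moments of low degree can be estimated from the data. A monomial of degree $j$ in $u$ is a combination of exponentials $e^{i\omega\cdot\theta}$ with $|\omega|\le j/\sqrt s$, whose coefficients have total modulus at most $\varepsilon^{-j}$. Multiply each term by $e^{|\omega|^2/2}$. For each polynomial $p$ of degree $j$, this produces a real function $p^\sharp$ with

$$\int p^\sharp f_P\,dx=\int p(u)\,dP\quad\text{for all }P,\qquad \|p^\sharp\|_\infty\le\varepsilon^{-j}e^{j^2/(2s)}\|p\|. \tag{3.2}$$

Second, moments of high degree have little effect on the density. The function $e_\theta(x)=\exp(\theta\cdot x-\theta\cdot\theta/2)$ has norm $e^{|\theta|^2/2}$ in $L^2(\phi)$ for all $\theta\in\mathbb C^d$. Hence $y\mapsto e_{\vartheta(y)}$ is holomorphic, with norm at most $e^{ds/2}$, on the polydisc of radius $1/(2\varepsilon)$. By Cauchy's estimate, its homogeneous Taylor term of degree $j$ has norm at most $e^{ds/2}(2\varepsilon)^j$ on $[0,1]^d$. Introduce the unit of mass

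$$a=n^{-1/2}\varepsilon^{-(m-r)}.$$

Summing over $j\ge m$ and using (3.1), we find that every exact solution $w$ satisfies

$$a\,\Big\|\sum_{y\in X}(w-w^0)(y)\,e_{\vartheta(y)}\Big\|_{L^2(\phi)}\le e^{-s}n^{-1/2}. \tag{3.3}$$

Next we build a potential that confines atoms to $X_0=X\cup\{0\}$. Let $g(t)=\prod_{y\in Y_0}(t-y)$, and let $I$ be the tensor-product interpolant on $Y_0^d$ of the indicator of $Y_0^d\setminus X_0$. Put

$$q(y)=\sum_{l=1}^dg(y_l)^2+I(y)^2 .$$

Then $\deg q=O(s)$, $\|q\|\le e^{O(s)}$, and

$$q\ge e^{-O(s)}\min\{1,\operatorname{dist}(\cdot,X_0)^2\}\ \text{ on }\mathbb R^d,\qquad q\le e^{O(s)}\operatorname{dist}(\cdot,X_0)^2\ \text{ on }[-2,2]^d. \tag{3.4}$$

The upper bound holds because $q$ and $\nabla q$ vanish on $X_0$. For the lower bound, (2.1) gives $|g(t)|\ge\Lambda^{-1}\operatorname{dist}(t,Y_0)$, while $I\ge1/2$ within distance $e^{-O(s)}$ of each grid point outside $X_0$.

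Finally, set

$$P_*=\delta_0+a\sum_{y\in X}w^0(y)\big(\delta_{\vartheta(y)}-\delta_0\big),\qquad f_*=f_{P_*},\qquad \kappa=n^{-2/5},\qquad h=(1-\kappa q^\sharp)f_* .$$

For large $\Gamma$ we have $a\sum w^0+\kappa\|q^\sharp\|_\infty\le n^{-1/3}$. Also $\int q^\sharp f_*=\int q(u)\,dP_*=0$. Thus $h$ is a probability density within $n^{-1/3}$ of $\phi$ in total variation, with $h\le2f_*$ and $f_*\ge\phi/2$.

We draw $x_1,\dots,x_n$ independently from $h$. Since $|\vartheta(y)|\le\sqrt{ds}$, we have $\max_i|x_i|\le2\sqrt{\log n}$ with probability tending to one.

For an event $E$ concerning $(P,\theta_1,\dots,\theta_n)$, define the unnormalized posterior

$$\mu_x(E)=\mathbb E_0\Big[1_E\prod_i\frac{\phi(x_i-\theta_i)}{f_*(x_i)}\Big].$$

Its total mass is $\mathcal Z(x)/L(P_*)$. Averaging over the data and using (3.2),

$$\mathbb E_x\,\mu_x(E)=\mathbb E_0\Big[1_E\prod_i\big(1-\kappa q(u(\theta_i))\big)\Big]\le\mathbb P_0(E). \tag{3.5}$$

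### 3.2. Concentration on approximate solutions

For $y\in X_0$ define the *cell*

$$B_y=\{\theta:|u(\theta)-y|\le\rho\},\qquad \rho=e^{C_1s}n^{-1/20}.$$

Let $B_{\rm out}$ be the complement of the union of the cells, and put $W(y)=P(B_y)/a$ for $y\in X$. By (3.4), we can fix $C_1\ge0$ independently of $\Gamma$ so that

$$\int q(u)\,dP\le e^sn^{-3/5}\quad\Longrightarrow\quad P(B_{\rm out})\le a\beta\varepsilon^me^{-2s}. \tag{3.6}$$

For large $\Gamma$ we have $\rho\le1/(10s)$, so the cells are disjoint.

Let $n_*=na\beta e^{-s}/2$, which exceeds $e^{2s}$ for large $\Gamma$. Let $\mathcal G$ be the event on which the following four conditions hold.

- **(G1)** $|\int p(u)\,d(P-P_*)|\le a\beta/2$ for every monomial $p$ of degree at most $m-2r$.
- **(G2)** $\int q(u)\,dP\le e^sn^{-3/5}$.
- **(G3)** The number $K$ of clusters is at most $e^s$.
- **(G4)** The cell of each heavy point contains at least $na\beta/2$ of the $\theta_i$, and $B_{\rm out}$ contains fewer than $n_*/2$.

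We bound the $\mu_x$-mass on which each condition fails.

For (G1) we use tests, as in [Sch65]. Given a monomial $p$, let $T=p^\sharp/(1-\kappa q^\sharp)$. The measure $(1-\kappa q^\sharp)f_P\,dx$ has mass at most one. Complete it to a probability measure by adding a point at which $T=0$. The mean of $T$ is then $\int p(u)\,dP$. By (3.1) and (3.2), $\sqrt n\,a\beta/4\ge e^s\|T\|_\infty$. By Hoeffding's inequality, the average of $T$ over $n$ independent draws therefore deviates from its mean by $a\beta/4$ or more with probability at most $2\exp(-e^{2s}/2)$.

Let $\mathcal T$ be the set of data for which all these averages are within $a\beta/4$ of $\int p(u)\,dP_*$. There are at most $(ds+1)^d$ of them, so the case $P=P_*$ shows that $\mathbb P_x(\mathcal T)\to1$. If $P$ violates (G1), the same inequality gives

$$\mathbb E_x\big[1_{\mathcal T}\,L(P)/L(P_*)\big]\le2\exp(-e^{2s}/2).$$

If $P$ violates (G2), then $\mathbb E_x[L(P)/L(P_*)]=(1-\kappa\int q(u)\,dP)^n\le\exp(-e^s)$.

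For the last two conditions we use (3.5). Under the prior, $K$ is a sum of independent Bernoulli variables and has mean $O(\log n)$. Hence $\mathbb P_0(K>e^s)\le2^{-e^s}e^{\mathbb E_0K}$. Given a measure $P$ that satisfies (G2), Chernoff's bound and (3.6) show that (G4) fails with probability at most $(|X|+1)e^{-n_*/4}$.

Together these estimates give $\mathbb E_x[1_{\mathcal T}\,\mu_x(\mathcal G^c)]\le\exp(-e^s/2)$. By Markov's inequality, with probability tending to one,

$$\mu_x(\mathcal G^c)\le\exp(-e^s/4). \tag{3.7}$$

Let us check that $W$ satisfies (2.2) on $\mathcal G$. Take $p$ with $\|p\|=1$ and $\deg p\le m-3r$, and let $\tilde p=y_1^2p$. By (G1), it suffices to show that $\int\tilde p(u)\,dP$ differs from $a\sum_XW\tilde p$ by at most $a\beta/2$. There are three contributions.

- On $B_{\rm out}$ we have $|\tilde p(u)|\le\varepsilon^{-m}$. By (3.6), this region contributes at most $a\beta e^{-2s}$.
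- On $B_0$ we have $|\tilde p(u)|\le|u|^2\le e^{O(s)}q(u)$. By (G2), this cell contributes at most $e^{O(s)}n^{-3/5}$.
- The other cells have total mass at most $e^{O(s)}a$, by (G1) applied to $y_1^2$. On each of them $\tilde p(u)$ varies by at most $e^{O(s)}\rho$.

For large $\Gamma$ each contribution is at most $a\beta/8$, as required.

By (G3) and (G4), the cell of each heavy point contains the parameter of a cluster of size at least $n_*$. Moreover, every cluster of size at least $n_*/2$ has its parameter in a cell.

### 3.3. The cost of an atom: upper bound on the mass

Let $N$ be the number of clusters whose parameter lies in a cell, and put

$$\lambda=\frac d{20}\log n .$$

In each coordinate, a cell is contained in a $2\pi\sqrt s$-periodic set with two intervals of length at most $\sqrt s\rho$ per period. The union of the cells therefore has $G_0$-mass $\zeta\le e^{O(s)-\lambda}$.

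Under the prior, the cluster parameters are independent draws from $G_0$. Hence

$$\mathbb P_0(N\ge j)\le\zeta^j\,\mathbb E_0\binom Kj\le(\zeta\,\mathbb E_0K)^j .$$

Apply (3.5) and Markov's inequality with a factor $e^{sj}$, and sum over $j$. With probability tending to one,

$$\mu_x(N\ge j)\le e^{(O(s)-\lambda)j}\le e^{-(1-\gamma)\lambda j}\qquad\text{for all }j\ge1. \tag{3.8}$$

### 3.4. The cost of an atom: lower bound on the mass

Let $w$ be an exact solution with support $\{y^1,\dots,y^{k'}\}$, where $k'\le k$ and $k\ge s/2$. Write $P=\sum_{j\ge0}v_j\delta_{\vartheta_j}$ in stick-breaking order [Set94], and let $v_*=\sum_{j>k'}v_j$. With $\sigma=e^{-C_2s}$, let $E_w$ be the event that $|\vartheta_0|\le1/n$, that $v_*\le1/n$, and that

$$|\vartheta_j-\vartheta(y^j)|\le\sigma n^{-1/20},\qquad 0\le v_j-aw(y^j)\le\sigma n^{-1/2}\qquad(1\le j\le k').$$

On this event $W\ge w$.

Let $Q$ be obtained from $P$ by moving the mass $v_*$ to $\vartheta_0$. On $E_w$ we have $P\ge(1-2/n)Q$, so $L(P)\ge L(Q)/10$. Using $\sum(w-w^0)=0$, (3.3), (3.4) and the triangle inequality,

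$$\Big\|\frac{f_Q-f_*}{\phi}\Big\|_{L^2(\phi)}\le\frac{e^{-s}+e^{O(s)}\sigma}{\sqrt n}+O(n^{-1}),\qquad \int q(u)\,dQ\le e^{O(s)}\big(n^{-2}+\sigma^2n^{-3/5}\big).$$

Fix $C_2$, independently of $\Gamma$, so that these bounds are $o(n^{-1/2})$ and $o(n^{-3/5})$. Since $h\le2f_*$ and $f_*\ge\phi/2$, it follows that

$$\int\frac{f_Q}{f_*}\,h=1-o(1/n),\qquad \int\Big(\frac{f_Q}{f_*}-1\Big)^2h=o(1/n).$$

Thus $L(Q)/L(P_*)\to1$ in $L^2(\mathbb P_x)$, uniformly on $E_w$. Averaging over $E_w$ gives $\mu_x(E_w)\ge\mathbb P_0(E_w)/20$ with probability tending to one.

It remains to estimate $\mathbb P_0(E_w)$. The prior density of $(v_1,\dots,v_{k'},v_*)$ is

$$\alpha^{k'+1}v_*^{\alpha-1}\prod_{j=0}^{k'-1}(1-v_0-\dots-v_j)^{-1}.$$

On $E_w$, each quantity $1-v_0-\dots-v_j$ is at most $e^{O(s)}n^{-1/2}$. The conditions on the weights therefore have probability at least $n^{-\alpha}e^{-O(s)k'}$. The locations are independent of the weights, and the conditions on them have probability at least $cn^{-d}e^{-(O(s)+\lambda)k'}$. Since $k\to\infty$, we conclude that with probability tending to one

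$$\mu_x(W\ge w)\ge e^{-(1+\gamma)\lambda k}. \tag{3.9}$$

Because $\lambda|X|$ is polynomial in $s$, the bound in (3.7) is eventually smaller than $e^{-4\lambda|X|}$. We have proved the following.

**Proposition 3.1 (Selection of sparse solutions).** *For every $\gamma\in(0,1)$ there is a constant $\Gamma$ with the following properties. On $\mathcal G$:*

- *$W$ is an approximate solution;*
- *the cell of each heavy point contains the parameter of a cluster of size at least $n_*$;*
- *at most $N$ clusters have size at least $n_*/2$.*

*Moreover, let $w$ be an exact solution with at most $k$ nonzero entries, where $k\ge s/2$. With probability tending to one over data drawn from $h$,*

$$\mu_x(\mathcal G^c)\le e^{-4\lambda|X|},\qquad \mu_x(N\ge j)\le e^{-(1-\gamma)\lambda j}\quad(j\ge1),\qquad \mu_x(W\ge w)\ge e^{-(1+\gamma)\lambda k}.$$

## 4. Sampling by local moves

### 4.1. A system with two sparse solutions

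Let $S$ consist of the first $s+1$ points of $Y$, and let $X=S^d$. Let $\nu$ be the $d$-fold tensor power of the null vector of $S$. It annihilates polynomials of degree less than $m=ds$.

Take $w^0=|\nu|$. Then $w^\pm=|\nu|\pm\nu$ are exact solutions. Their supports $X_\pm$ split $X$ into two halves of size $k=(s+1)^d/2$, and $w^\pm\ge\beta$ on $X_\pm$.

We claim that every approximate solution $W$ has at least $0.9k$ heavy points in $X_+$ or at least $0.9k$ heavy points in $X_-$.

The two functions $y_1^2(W-w^\pm)$ differ by $2y_1^2\nu$. So one of them, say $V=y_1^2(W-w^+)$, has modulus at least $\Lambda^{-1}$ somewhere. An axis-parallel line of $X$ can be isolated by a product of Lagrange polynomials in the other coordinates, which has degree $(d-1)s$ and norm at most $\Lambda^{d-1}$. By (2.2), Lemma 2.1 applies to $V$ on each such line, with $b=3r$ and any $\delta\ge\Lambda^{d-1}\beta$. Thus, if $|V|\ge\Lambda^3\delta$ at one point of a line, then $|V|>\delta$ at all but at most $3r$ of its points.

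Apply this in each of the $d$ directions in turn. We find $|V|\ge\Lambda^{-1-3d}\ge\beta$ at no fewer than $(s+1-3r)^d\ge0.95|X|$ points. Those that lie in $X_-$ are heavy, because $w^+$ vanishes there. This proves the claim.

### 4.2. The bottleneck

Call a cell *occupied* if it contains some $\theta_i$. Let $\mathcal S_\pm$ be the set of parameter vectors for which $N\le1.2k$ and at least $0.9k$ cells of $X_\pm$ are occupied. These two sets are disjoint. Let $\mathcal S_0$ be the complement of their union.

By the claim, $\mathcal S_0\subset\mathcal G^c\cup\{N>1.2k\}$. Outside the latter event, $W\ge w^\pm$ implies $\mathcal S_\pm$. Proposition 3.1 with $\gamma=0.01$ therefore gives, with probability tending to one,

$$\pi(\mathcal S_0)\le4e^{-0.17\lambda k}\min\{\pi(\mathcal S_+),\pi(\mathcal S_-)\}. \tag{4.1}$$

Exchanging the signs if necessary, assume $\pi(\mathcal S_-)\ge0.45$.

We now run a conductance argument [LP17] on the parameters. Consider a $J$-local chain with $1\le J\le k/2$ and finite mixing time $T$. Let $z_0,\dots,z_T$ be a stationary trajectory.

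Given the partition, the cluster parameters are independent under $\pi$, and the law of each depends only on its own cluster. Draw parameters for $z_0$ from these laws. At each step, keep the parameters of the unchanged clusters and draw those of the new ones. After time $T$, redraw the parameters of $z_T$ one at a time, using at most $n$ further steps.

Every parameter vector in this sequence has law $\pi$. The first and the last are independent given the trajectory. The probability of starting in $\mathcal S_+$ and ending in $\mathcal S_-$ is therefore

$$\mathbb E\big[\pi(\mathcal S_+\mid z_0)\,\pi(\mathcal S_-\mid z_T)\big]\ge\pi(\mathcal S_+)\big(\pi(\mathcal S_-)-\tfrac14\big)\ge\tfrac15\pi(\mathcal S_+).$$

In $\mathcal S_+$ at most $0.3k$ cells of $X_-$ are occupied, and one step occupies at most $k/2$ more. Every such sequence must thus visit $\mathcal S_0$, which gives $(T+n)\,\pi(\mathcal S_0)\ge\pi(\mathcal S_+)/5$.

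For each large $n$ we can choose $r$ with $\Gamma s\le\log n\le2\Gamma s$. Then $k\asymp(\log n)^d$ and $\lambda k\asymp(\log n)^{d+1}$, and (4.1) yields the next result.

**Proposition 4.1 (Lower bound for local chains).** *For all $d\ge1$ and $\alpha,\tau>0$, there are $c>0$ and densities $h_n$, within $n^{-1/3}$ of $\phi$ in total variation, with the following property. With probability tending to one, a sample of size $n$ from $h_n$ lies in $\mathcal D_n$, and every $c(\log n)^d$-local chain for its posterior satisfies*

$$t_{\rm mix}\ge\exp\big(c(\log n)^{d+1}\big).$$

Together with Proposition A.1, this shows that adding split–merge moves to the Gibbs sampler can improve its worst-case mixing time only through the constant in the exponent.

## 5. Sampling by arbitrary algorithms

In this section $d\ge3$, and we work under the following hypothesis [IPZ01].

**Assumption 5.1 (Randomized Exponential Time Hypothesis).** *For some $c>0$, no randomized algorithm decides the satisfiability of 3-CNF formulas in $v$ variables in time $O(2^{cv})$ with error probability at most $1/3$.*

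We use it through a standard consequence of the sparsification lemma [IPZ01], the PCP theorem with proofs of quasi-linear length [Din07], and the linear-size reductions of [PY91, Fei98]. Consider formulas with $M$ clauses, each on three distinct variables, in which every variable occurs at most five times. There is $\delta_0\in(0,1)$ such that, under Assumption 5.1, the following holds.

**(Gap)** *For no $\eta>0$ can a randomized algorithm with running time $\exp(O(M^{1-\eta}))$ distinguish, with error probability at most $1/3$, the satisfiable formulas from those in which every assignment violates at least $\delta_0M$ clauses.*

### 5.1. Drawing a formula on a grid

Let $A=\{2,4,\dots,2r\}/(4s)\subset Y$. By a *line* we mean a subset of $\mathbb R^d$ obtained by fixing $d-1$ coordinates to values in $A$.

A *grid formula* has a set $\mathcal L$ of lines as its variables. Its clauses sit at distinct points of $A^d$, called *junctions*. The clause at a junction is nonempty and has one literal for each line of $\mathcal L$ through that point. Each line contains at most five junctions.

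We convert a formula as in (Gap) into a grid formula, using the random intermediate points of Valiant and Brebner [VB81]. Draw independent uniform points of $A^d$: a point $\xi_v$ for each variable $v$, a point $\xi_\psi$ for each clause $\psi$, and a point $\xi_{v\psi}$ for each occurrence.

Suppose that $v$ is the $i$-th variable of $\psi$. Go from $\xi_v$ to $\xi_{v\psi}$ by replacing the coordinates in the order $1,\dots,d$. Then go to $\xi_\psi$ by replacing them in a fixed order that ends with $i$ and does not begin with $d$. This gives a *wire* with points $y^0,\dots,y^{2d}$ and lines $\ell_1,\dots,\ell_{2d}$, where $\ell_j$ passes through $y^{j-1}$ and $y^j$ in the direction of the replaced coordinate.

The line $\ell_1$ depends only on $v$ and represents that variable. The other lines are new variables. We place the following clauses:

- at $y^1$, the disjunction of $\neg\ell_2$ and the literal of $v$ in $\psi$;
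- at $y^j$, for $1<j<2d$, the clause $\ell_j\vee\neg\ell_{j+1}$;
- at $\xi_\psi$, the disjunction of the last lines of the three wires of $\psi$.

For the moment, regard these objects as distinct even if they coincide in space. There are at most $6dM$ variables and at most $6dM$ clauses. The new formula is satisfiable if the original one is. Conversely, each violated original clause forces a violated clause on its own three wires.

Call a junction *bad* if it lies on a line that does not occur in its clause. To bound the probability of this, label each coordinate of a junction, and each fixed coordinate of a line, by the random point from which it is copied. Say that a junction *matches* a line if their labels agree in all the fixed coordinates of the line.

A junction matches only the lines of its clause. Within one wire, nonconsecutive points differ in at least two labels, whereas a junction that matches $\ell_j$ differs from each of $y^{j-1}$ and $y^j$ in at most one. A match with a line of another wire requires the junction to have at most one label $\xi_{v\psi}$, located in the direction of that line. This leaves $y^1$, $y^{2d-1}$ and $\xi_\psi$. The matching lines are then, respectively, the line of $v$, the last line of the same wire, and the last lines of $\psi$.

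Consequently, a junction lies on a given line outside its clause with probability at most $1/r$. This probability equals $r^{-(d-1)}$ for all but the $O(d)$ lines that share a random point with the junction. A junction is thus bad with probability at most $6dMr^{-(d-1)}+O(1/r)$. Take

$$r=\lceil C_3M^{1/(d-1)}\rceil \tag{5.1}$$

with $C_3$ large. By Markov's inequality, with probability at least $0.95$ there are at most $\delta_0M/2$ bad junctions.

Delete the clauses at the bad junctions, and then the lines that occur in no clause. The lines of a clause have distinct directions, so all junctions on two coinciding lines were bad, and no two remaining lines coincide. Distinct clauses have distinct sets of variables, so no two remaining junctions coincide. We obtain a grid formula with

$$M/10\le|\mathcal L|\le6dM .$$

It is satisfiable in the first case of (Gap). In the second case, every assignment violates at least $\delta_0M/2$ of its clauses.

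### 5.2. From grid formulas to moment systems

On each $\ell\in\mathcal L$ we choose $s+1$ nodes. They are the junctions on $\ell$, together with *private* nodes whose free coordinate is an odd multiple of $1/(4s)$. Let $\nu_\ell$ be the null vector of these nodes.

We arrange that $\nu_\ell$ is positive at the junctions where $\ell$ occurs unnegated and negative at the others. To do so, go through the junctions in increasing order, and insert the odd point just before a junction whenever its sign needs to be changed. Then complete the set with odd points beyond $2r/(4s)$, of which there are $2s-r\ge s+1$.

A private node has exactly one coordinate outside $A$, so it lies on only one line. Let $X$ be the set of all nodes, and set

$$m=s,\qquad w^0=\sum_{\ell}|\nu_\ell|-\Lambda^{-1}1_{\{\text{junctions}\}},\qquad k=\tfrac12(s+1)|\mathcal L|\le|X| .$$

Suppose that $\chi\in\{\pm1\}^{\mathcal L}$ satisfies the formula, with $+1$ meaning true. Then $w^0+\sum_\ell\chi_\ell\nu_\ell$ is nonnegative, because a true literal contributes at least $2\Lambda^{-1}$ at each junction. It is an exact solution with at most $k$ nonzero entries.

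For the converse, let $W$ be an approximate solution and put $b=(d+3)r$. Say that $\ell$ *takes the value* $\chi\in\{\pm1\}$ if at least $b$ of its private nodes with $\chi\nu_\ell<0$ are light. We claim that in this case

$$|W-w^0-\chi\nu_\ell|\le\Lambda^{d+4}\beta\qquad\text{at all private nodes of }\ell. \tag{5.2}$$

Let $\ell$ have direction $l$ and fixed coordinates $(t_j)_{j\ne l}$. Let $I_t$ be the Lagrange polynomial of $t$ on $A$, and let $g_A=\prod_{t\in A}(\cdot-t)$. The polynomial

$$g_A(y_l)\prod_{j\ne l}I_{t_j}(y_j)$$

has degree at most $dr$ and norm at most $\Lambda^d$. It vanishes on $X$ except at the private nodes of $\ell$, where it equals $g_A(y_l)$ and has modulus in $[\Lambda^{-1},1]$. Multiply it by any polynomial in $y_l$ of degree at most $s-b$, and use (2.2). This shows that Lemma 2.1 applies on the private nodes to $y_1^2\,g_A(y_l)(W-w^0-\chi\nu_\ell)$, with $\delta=\Lambda^d\beta$. The $b$ small values are supplied by the light nodes, at which $w^0+\chi\nu_\ell=0$. This proves (5.2).

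Since $|\nu_\ell|\ge\Lambda^{-1}$, it follows from (5.2) that no line takes both values.

Now let $t$ be a junction all of whose lines take values $\chi_\ell$, and put $V=W-w^0-\sum_{\ell\ni t}\chi_\ell\nu_\ell$. The polynomial $\prod_jI_{t_j}(y_j)$ equals one at $t$. It vanishes at the other junctions and at the private nodes of lines that miss $t$. Testing against it, (2.2) and (5.2) give

$$|V(t)|\le\Lambda^{d+1}\big(\beta+d(s+1)\Lambda^{d+4}\beta\big)<\Lambda^{-1}.$$

If the clause at $t$ were violated, we would have $V(t)=W(t)+\Lambda^{-1}\ge\Lambda^{-1}$. Hence it is satisfied.

Let $U$ be the number of lines that take no value. Assigning them arbitrarily violates at most $5U$ clauses. In the second case of (Gap) we therefore have $U\ge\delta_0M/10\ge\delta_0|\mathcal L|/(60d)$.

Each value that a line does not take accounts for at least $(s+1)/2-b-5$ heavy private nodes. Put $c_0=\delta_0/(200d)$ and fix $H$ large. In the second case of (Gap), every approximate solution then has at least

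$$(|\mathcal L|+U)\big(\tfrac12(s+1)-b-5\big)\ge(1+2c_0)k \tag{5.3}$$

heavy points.

### 5.3. The reduction

Apply Proposition 3.1 to this system, with $\gamma=c_0/4$ and $n=\lceil e^{\Gamma s}\rceil$. Fix an integer in $[n_*/2,n_*]$, and let $N_*(z)$ be the number of clusters of at least that size. On $\mathcal G$, the count $N_*$ lies between the number of heavy points and $N$. The following statements hold with probability tending to one over the data.

If the formula is satisfiable, there is an exact solution with at most $k$ nonzero entries. Hence

$$\frac{\mathcal Z(x)}{L(P_*)}\ge e^{-(1+c_0/4)\lambda k},\qquad \pi\big(N_*>(1+c_0)k\big)\le2e^{-c_0\lambda k/4}. \tag{5.4}$$

In the second case of (Gap), (5.3) gives $N\ge N_*\ge(1+2c_0)k$ on $\mathcal G$. The exact solution $w^0$ shows that $\mu_x$ has total mass at least $e^{-2\lambda|X|}$. Hence

$$\frac{\mathcal Z(x)}{L(P_*)}\le2e^{-(1+c_0)\lambda k},\qquad \pi\big(N_*\le(1+c_0)k\big)\le e^{-2\lambda|X|}. \tag{5.5}$$

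A single partition whose law is within $1/4$ of $\pi$ therefore distinguishes the two cases, with error probability at most $1/4+0.05+o(1)<1/3$. By (5.1) we have $\lambda k\asymp(\log n)^{d+1}$. So an estimate of $\mathcal Z(x)$ within a factor $\exp(c(\log n)^{d+1})$ also distinguishes them when $c$ is small.

Finite precision does not affect this conclusion. Given $z$, the data are centered Gaussian with covariance at least the identity. Rounding them to a mesh $n^{-5}$ therefore multiplies every weight in (1.1), and also $\mathcal Z(x)$, by a uniform factor $1+o(1)$. The same is true of $L(P_*)$. The density $h$ is an explicit sum of $e^{O(s)}$ elementary terms. Its rounded law can thus be tabulated and sampled, with total variation error $o(1/n)$ per point, in time $n^{O(1)}$.

Finally, $\log n=O(M^{1/(d-1)})$. The reduction takes time $n^{O(1)}=\exp(O(M^{1/2}))$, and a running time (1.3) is $\exp(O(M^{1-\eta/(d-1)}))$. An algorithm with that running time would contradict (Gap), which proves our main result.

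**Proposition 5.2 (Lower bound for all algorithms).** *Let $d\ge3$ and $\alpha,\tau>0$, and suppose that Assumption 5.1 holds. There is $c>0$ such that, for every $\eta>0$, no randomized algorithm with running time $n^{O(1)}\exp((\log n)^{d-1-\eta})$ can perform either of the following tasks for all $x\in\mathcal D_n$:*

1. *return a partition whose law is within $1/4$ of $\pi$ in total variation;*
2. *return, with probability at least $3/4$, an estimate of $\mathcal Z(x)$ within a factor $\exp(c(\log n)^{d+1})$.*

*In particular, there is no polynomial-time sampler in dimension three.*

**Remark 5.3.** The factor in the second task is sharp up to the constant $c$. By (A.1) and (A.2) with $t=1$,

$$e^{-C(\log n)^{d+1}}\sup_PL(P)\le\mathcal Z(x)\le\sup_PL(P).$$

The supremum can be computed within a constant factor in polynomial time, by maximizing the concave function $\log L$ over measures on a grid of mesh $n^{-2}$ in the ball of radius $3\sqrt{\log n}$.

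## 6. Concluding remarks

In fixed dimension, a Gaussian mixture that nearly maximizes the likelihood can be found by convex optimization in polynomial time. Our results show that the Dirichlet process posterior asks for more. It prefers the fits with the fewest atoms, and under Assumption 5.1 finding them takes superpolynomial time once $d\ge3$. The reduction reads only the number of large clusters, so this summary is already hard to sample.

For local chains, the worst-case cost is determined in every dimension up to the constant in the exponent. For arbitrary algorithms we have only located the exponent of $\log n$ between $d-1$ and $d+1$, and we do not know whether a polynomial sampler exists for $d\le2$. Our hard densities also depend on $n$ and are slightly misspecified. The results therefore do not address samples from a single fixed Gaussian mixture.

## Appendix A. A matching bound for the Gibbs sampler

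Let $x\in\mathcal D_n$ and $R=3\sqrt{\log n}$. We use the method of paths [DS91], with straight paths in the space of mixing measures.

### A.1. A sparse measure of nearly maximal likelihood

We match moments as in [GvdV01]. Projecting $\theta$ onto the ball of radius $R$ does not decrease any $\phi(x_i-\theta)$. Hence $L$ has a maximizer supported in that ball.

On the ball, $\phi(x_i-\theta)=\phi(x_i)e^{-|\theta|^2/2}e^{x_i\cdot\theta}$ with $|x_i\cdot\theta|\le R^2$. A Taylor polynomial of degree $O(\log n)$ approximates the last factor with relative error $n^{-2}$. By Carathéodory's theorem, some probability measure $\sum_{j\le k}v_j\delta_{\vartheta_j}$ on the ball, with $k=O((\log n)^d)$, gives the same integrals as the maximizer to $e^{-|\theta|^2/2}$ times each monomial up to that degree.

Let $B_j$ be the ball of radius $n^{-2}$ around $\vartheta_j$, so that $G_0(B_j)\ge n^{-C}$. Draw $\vartheta_j'\sim G_0(\cdot\mid B_j)$, independently of one another and of $P$, and put $Q=\sum_jv_j\delta_{\vartheta'_j}$. Moving the atoms in this way changes each $\log f_Q(x_i)$ by $O(Rn^{-2})$. For large $n$ we therefore have

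$$L(Q)\ge\tfrac12\sup_PL(P). \tag{A.1}$$

### A.2. Comparison with the prior

Let $P_t=(1-t)P+tQ$. We claim that, as measures on $(\mathbb R^d)^n$,

$$\mathbb E_0[P_t^{\otimes n}]\le D\,\mathbb E_0[P^{\otimes n}],\qquad D=(en)^\alpha\prod_{j\le k}\Big(1+\frac n{\alpha G_0(B_j)}\Big)\le e^{C(\log n)^{d+1}}. \tag{A.2}$$

The measure $\mathbb E_0[P^{\otimes n}]$ gives a partition $z$ the probability $\prod_{C\in z}\alpha(|C|-1)!\,/\alpha^{(n)}$, where $\alpha^{(n)}$ is the rising factorial. It gives the clusters independent parameters with law $G_0$.

Under $\mathbb E_0[P_t^{\otimes n}]$, some clusters come from distinct atoms $j\in S$ of $Q$. Let their sizes be $n_j$, and let $n_0=n-\sum_Sn_j$. A multinomial probability is at most one, so

$$(1-t)^{n_0}\prod_{j\in S}(tv_j)^{n_j}\le\frac{n_0!\prod_{j\in S}n_j!}{n!}.$$

The density of this contribution with respect to $\mathbb E_0[P^{\otimes n}]$ is therefore at most

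$$\frac{n_0!\,\alpha^{(n)}}{n!\,\alpha^{(n_0)}}\prod_{j\in S}\frac{n_j}{\alpha G_0(B_j)} .$$

The first factor is at most $(en)^\alpha$. For each atom of $Q$, sum over the choice of one cluster or none. Since the cluster sizes add up to $n$, this gives (A.2).

### A.3. The spectral gap

For a function $F$ of the partition, let $\Delta=\sum_i(F-\mathbb E_\pi[F\mid z_{-i}])^2$. The Dirichlet form of the Gibbs sampler at $F$ is $\mathbb E_\pi\Delta/n$.

For a mixing measure $P$, define

$$\hat P=\bigotimes_i\frac{\phi(x_i-\cdot)\,P}{f_P(x_i)},\qquad \bar F(P)=\mathbb E_{\hat P}F,\qquad \Phi(P)=L(P)\,\mathbb E_{\hat P}\Delta .$$

The measure $\hat P$ is the posterior law of $(\theta_i)$ given $P$. It is a product, so the Efron–Stein inequality gives $L(P)\operatorname{Var}_{\hat P}F\le\Phi(P)$. By (A.2),

$$\mathbb E_0\Phi(P_t)\le D\,\mathcal Z(x)\,\mathbb E_\pi\Delta .$$

If $P'\le(1+2/n)P''$, then $L(P')\hat P'\le e^2L(P'')\hat P''$. By Jensen's inequality,

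$$L(P')\big(\bar F(P')-\bar F(P'')\big)^2\le e^2\,\Phi(P''). \tag{A.3}$$

Move $t$ from $0$ to $1/n$, then to $1-1/n$ in increments of $n^{-2}$, and then to $1$. There are at most $n^2$ steps, and (A.3) applies to each of them in one of the two directions. By (A.1) and the concavity of $\log L$, we have $L(P_t)\ge L(P)/2$ along the whole path. The Cauchy–Schwarz inequality now gives

$$\operatorname{Var}_\pi F\le\frac1{\mathcal Z(x)}\,\mathbb E_0\Big[L(P)\Big(\operatorname{Var}_{\hat P}F+\big(\bar F(P)-\bar F(Q)\big)^2\Big)\Big]\le16\,n^4D\,\mathbb E_\pi\Delta .$$

The relaxation time is thus at most $16n^5D$.

The Gibbs kernel is an average of orthogonal projections, so its spectrum is nonnegative. Hence $t_{\rm mix}\le\lceil16n^5D\log(4/\min_z\pi(z))\rceil$ [LP17]. By (1.1), $\min_z\pi(z)\ge e^{-O(n\log n)}$ on $\mathcal D_n$. This gives the bound announced in Sec. 1.2.

**Proposition A.1 (Upper bound).** *For all $d\ge1$ and $\alpha,\tau>0$ there is a constant $C$ such that, for all large $n$ and all $x\in\mathcal D_n$, the collapsed Gibbs sampler satisfies*

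$$t_{\rm mix}\le\exp\big(C(\log n)^{d+1}\big).$$
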